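# Size of Interpolants for Description Logic Concepts without Concept Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Kołodziejski and Wolter construct $\mathcal{ALC}$ interpolants of double exponential DAG size under $\mathcal{ALCH}$ ontologies and of triple exponential size under $\mathcal{ALCQ}$ ontologies. They expect smaller ones when the ontology has no concept inclusions. We show that double exponential DAG size is necessary already under four fixed role inclusions, provided that some disjoint NP pair, such as the one given by factoring, needs circuits of size $2^{N^\varepsilon}$. Some circuit lower bound has to be assumed: for $\mathcal{ALC}$ concepts under role hierarchies, single exponential DAG size suffices if SAT has quasi-polynomial circuits. The conditional lower bound holds for every hierarchy that contains a *diamond* relative to the signature. All other hierarchies admit single exponential interpolants for $\mathcal{ALC}$ concepts. For $\mathcal{ALCQ}$ concepts under the empty ontology, we lower the triple exponential bound to single exponential, which is optimal.

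## 1. Introduction

In description logic (DL), interpolants serve as explicit definitions, as explanations of subsumptions, and as separators of data examples [15]. All these uses depend on the interpolant being small enough to write down. In standard DLs with the Craig interpolation property, exponential DAG size is enough [2].

With role inclusions, or when counting is allowed in the input but not in the interpolant, a valid inclusion may have no interpolant. Jung, Kołodziejski and Wolter [1] gave the first elementary constructions for these cases, based on *polyadic separators* for sets of types. They obtain $\mathcal{ALC}$ interpolants of double exponential DAG size for $\mathcal{ALCH}$ and of triple exponential size for $\mathcal{ALCQ}$. They ask what happens if the ontology is empty or contains only role inclusions, and they expect smaller interpolants there.

In these restricted settings, interpolant existence is coNExpTime-complete [3, 4, 5]. The best lower bound on size that we know of is the single exponential one of ten Cate, Kuijer and Wolter, which holds already for $\mathcal{ALC}$ [6, Theorem 1.5]. Tight double exponential bounds on size were recently obtained for hybrid logics without the universal modality [7], but the languages considered there have nominals.

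We answer the question of [1], using the following hypothesis for the lower bounds. A *disjoint NP pair* [9] consists of disjoint languages $L_0,L_1\in\mathrm{NP}$. A circuit *separates it at length $N$* if it outputs $c$ on every word in $L_c\cap\{0,1\}^N$.

> **(H)** There are a disjoint NP pair and $\varepsilon>0$ such that, for infinitely many $N$, every circuit separating the pair at length $N$ has size at least $2^{N^\varepsilon}$.

The decision version of factoring is in $\mathrm{NP}\cap\mathrm{coNP}$, so (H) holds unless factoring has circuits of size $2^{N^{o(1)}}$. Our results on $\mathcal{ALC}$ interpolants are as follows. Bounds are understood up to a polynomial in the top exponent, and upper bounds apply whenever an interpolant exists.

| Ontology | Input concepts | Bound in [1] | This paper |
|---|---|---|---|
| role hierarchy with a diamond | $\mathcal{ALC}$ | 2-exp DAG size | 2-exp DAG size is necessary under (H) |
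| role hierarchy without a diamond | $\mathcal{ALC}$ | 2-exp DAG size | 1-exp size, optimal |
| empty | $\mathcal{ALCQ}$ | 3-exp size | 1-exp size, optimal |
| $\{s_0\sqsubseteq u,\ s_1\sqsubseteq u\}$ | $\mathcal{ALCQ}$ | none | 2-exp DAG size is necessary under (H) |

The first row is the main result. We also show that any superexponential lower bound in that row would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For the *general separators* of [1] we obtain an equivalence: under role hierarchies, they have single exponential DAG size iff SAT has quasi-polynomial circuits.

The lower bound uses two known ideas. One is Mundici's link between propositional interpolants and circuits [8]. The other, from the hardness proofs in [3], is to force exponentially many elements to be bisimilar. Together they let concepts of size $(\log N)^{O(1)}$ verify an NP witness for an $N$-bit word. The difficulty is that the witness must be written in the signature of the interpolant, so the interpolant can verify it too. We hide it among decoys. The word is encrypted with a one-time pad, all successors along one role share the key, and all successors along another share the ciphertext. The genuine witness is a common successor, and a small concept usually fails to notice when it is removed.

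## 2. Preliminaries

We follow the notation of [1]. $\mathcal{ALCQ}$ concepts are built from $\top$ and concept names using $\neg$, $\sqcap$ and $(\geq m\ r.C)$, with $m$ in binary. $\mathcal{ALC}$ concepts use only $m=1$. Besides the usual abbreviations, we write $\exists r^i.C$ and $\forall r^i.C$ for $i$-fold quantification, $C^1$ for $C$, and $C^0$ for $\neg C$. The *size* of a concept is its length as a word. Its *DAG size* is its number of distinct subconcepts.

A *role hierarchy* $\mathcal O$ is a finite, possibly empty set of role inclusions. We write $r\le s$ if $\mathcal O\models r\sqsubseteq s$. To *close* an interpretation under $\mathcal O$ is to add every $r$-edge to all $s\ge r$.

An *instance* consists of a role hierarchy $\mathcal O$, concepts $C,D$ and a finite signature $\Sigma$. Its size as a word is denoted by $n$. An *interpolant* is an $\mathcal{ALC}(\Sigma)$ concept $E$ with $\mathcal O\models C\sqsubseteq E$ and $\mathcal O\models E\sqsubseteq D$.

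By an *element* we mean a point in a model of $\mathcal O$, and *bisimilar* means $\Sigma$-bisimilar. Bisimilar elements satisfy the same $\mathcal{ALC}(\Sigma)$ concepts. A family of concepts is *consistent* if its members are satisfied by mutually bisimilar elements. The same applies to families of sets of concepts, each read as a conjunction.

**Lemma 1** ([1, Lemma 1]). *If an instance has an interpolant, then $\{C,\neg D\}$ is inconsistent. For $\mathcal{ALC}$ concepts $C,D$ the converse holds too.*

Let $\mathsf{sub}$ be the set of subconcepts of $C$ and $D$, closed under single negation. A *type* is the set of all members of $\mathsf{sub}$ satisfied by some element. A *general separator* assigns an $\mathcal{ALC}(\Sigma)$ concept $\mathsf{Sep}(t)$ to each type $t$ such that

- $\mathcal O\models t\sqsubseteq\mathsf{Sep}(t)$ for every type $t$;
- $\mathcal O\models\bigsqcap_{t\in T}\mathsf{Sep}(t)\sqsubseteq\bot$ for every inconsistent set $T$ of types.

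This is the notion of [1, Section 4], applied to all inconsistent sets. Its DAG size counts the distinct subconcepts of all its values.

Let $R$ be the set of role names in $\Sigma$. For a role name $r$, let $\min(r)$ contain one representative of each equivalence class of $\le$-minimal members of $\{s\in R\mid r\le s\}$. A *diamond* for $(\mathcal O,R)$ consists of role names $r,s_0,s_1,u$ such that $s_0,s_1$ are distinct members of $\min(r)$ and $s_0,s_1\le u$.

## 3. Role Inclusions

In this section all input concepts are in $\mathcal{ALC}$. We begin with the smallest diamond.

**Example 2.** Let $R=\{s_0,s_1\}$ and
$$\mathcal O_\diamond=\{r\sqsubseteq s_0,\ r\sqsubseteq s_1,\ s_0\sqsubseteq u,\ s_1\sqsubseteq u\}.$$
Suppose that $d$ has an $r$-path of length $\ell$ to $d'$, and that $e$ is bisimilar to $d$. Then for every $\iota\in\{0,1\}^\ell$ there is an $s_{\iota_1}\cdots s_{\iota_\ell}$-path from $e$ to an element $e_\iota$ bisimilar to $d'$. The short concept $\forall u^\ell.F$ constrains all the $e_\iota$ at once.

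Our main result turns interpolants into circuits. It needs no hypothesis.

**Theorem 3.** *Let $(\mathcal O,R)$ have a diamond, and let $(L_0,L_1)$ be a disjoint NP pair. For every $N\ge2$ there is an instance $(\mathcal O,C_N,D_N,\Sigma_N)$ of size $(\log N)^{O(1)}$, with $R$ the set of role names in $\Sigma_N$, such that:*

1. *the instance has an interpolant;*
2. *if it has one of DAG size $S$, then a circuit of size $S^2N^{O(1)}$ separates $(L_0,L_1)$ at length $N$.*

Under (H) we get $S\ge 2^{N^{\varepsilon/2}}$ for infinitely many $N$, while $N\geq 2^{n^{\Omega(1)}}$. This gives the following.

**Corollary 4.** *Assume (H), and let $(\mathcal O,R)$ have a diamond. There are $\delta>0$ and infinitely many instances over $(\mathcal O,R)$ that have interpolants, but none of DAG size below $2^{2^{n^\delta}}$.*

We first prove Theorem 3 for $\mathcal O_\diamond$ and $R=\{s_0,s_1\}$.

**The formula.** We apply the succinct form of the Cook–Levin theorem (see [10, Section 20.1]) to the NP language $\{xc\mid c\in\{0,1\},\ x\in L_c\}$. It provides a 3-CNF $\psi_N$ in variables $z_0,\dots,z_{M-1}$, where $N<M=2^m$ and $m=O(\log N)$, with the two properties below. For an assignment $z$, write $x(z)=z_0\cdots z_{N-1}$ and $c(z)=z_N$. Let $\mathrm{Sol}$ be the set of satisfying assignments.

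- A word $x\in\{0,1\}^N$ is in $L_c$ iff $x=x(z)$ and $c=c(z)$ for some $z\in\mathrm{Sol}$.
- A circuit of size $(\log N)^{O(1)}$ decides, given three $m$-bit addresses and three signs, whether they form a clause of $\psi_N$.

**The concepts.** Let $\Sigma_N=\{s_0,s_1,A_1,\dots,A_m\}$. The $A_j$ label each element with an address. We use further concept names $X_1,\dots,X_\ell\notin\Sigma_N$. They comprise three address blocks $Y^{(1)},Y^{(2)},Y^{(3)}$ of $m$ names each, three signs $P_1,P_2,P_3$, and one name for each gate of the circuit. A Boolean concept $\theta$ of size $(\log N)^{O(1)}$ states that the gate names carry the correct values and that the output is $1$.

For an address block $Y$, put
$$Z(Y)=\exists s_0.\bigsqcap_{j\le m}(A_j\leftrightarrow Y_j),\qquad K(Y)=\exists s_1.\bigsqcap_{j\le m}(A_j\leftrightarrow Y_j),\qquad Q(Y)=\neg(K(Y)\leftrightarrow Z(Y)).$$
Substituting the bits of a number $\alpha$ for $Y$ gives $\mathcal{ALC}(\Sigma_N)$ concepts $Z_\alpha,K_\alpha,Q_\alpha$. Their truth values give every element an *assignment* $z=(Z_\alpha)_{\alpha<M}$, a *key* $a=(K_\alpha)_{\alpha<N}$ and a *ciphertext* $(Q_\alpha)_{\alpha<N}=a\oplus x(z)$. All three are invariant under bisimulation.

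Write $Y$ for $Y^{(1)}$, and let the Boolean concept $[Y<N]$ compare $Y$ with $N$. Let $F$ be the conjunction of
$$\theta\to\forall s_0.\bigsqcup_{h\le3}\big(Z(Y^{(h)})\leftrightarrow P_h\big)$$
and
$$[Y<N]\to\Big(\big(\forall s_0.K(Y)\sqcup\forall s_0.\neg K(Y)\big)\sqcap\big(\forall s_1.Q(Y)\sqcup\forall s_1.\neg Q(Y)\big)\Big).$$
For $\iota\in\{0,1\}^\ell$, obtain $F[\iota]$ by replacing each $X_j$ with the truth value $\iota_j$. The $\mathcal{ALC}(\Sigma_N)$ concept $\Phi=\bigsqcap_\iota F[\iota]$ says exactly that

- the assignment of every $s_0$-successor is in $\mathrm{Sol}$;
- all $s_0$-successors have the same key;
- all $s_1$-successors have the same ciphertext.

Finally, put $H_c=\exists r.Z_N^c$, $\ C_N=\exists r^\ell.H_1$ and $D_N=\neg G_N$, where
$$G_N=\forall u^\ell.(F\sqcap H_0)\ \sqcap\bigsqcap_{\substack{1\le j\le\ell,\ v\in\{0,1\}\\ 0\le i\le2}}\forall u^{j-1}.\forall s_v.\forall u^{\ell-j+i}.X_j^v .$$
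The instance has size $(\log N)^{O(1)}$.

**Lemma 5.** *The instance has an interpolant.*

*Proof.* Otherwise Lemma 1 gives bisimilar elements $d\models C_N$ and $e\models G_N$. Take $d'\models H_1$ and the $e_\iota$ as in Example 2. Each $e_\iota$ satisfies $F\sqcap H_0$, and the $X_j$ have value $\iota$ at all elements within two $u$-steps of $e_\iota$. Since $F$ has role depth 2, we get $e_\iota\models F[\iota]$, and hence $d'\models F[\iota]$. Thus $d'\models\Phi$.

Let $f_1$ be the $r$-successor of $d'$ provided by $H_1$. Let $f_0$ be the $r$-successor of some $e_\iota$ provided by $H_0$. Each $f_c$ is bisimilar to an $s_0$-successor and to an $s_1$-successor of $d'$. By $\Phi$, both have assignments in $\mathrm{Sol}$, and they have the same key $a$ and the same ciphertext $b$. So $a\oplus b\in L_0\cap L_1$, a contradiction. ∎

**The models.** For $a\in\{0,1\}^N$ and $z\in\mathrm{Sol}$, let $\mathcal T(a,z)$ be the following tree of depth one. Its root has an $s_0$-successor with address $\alpha$ whenever $z_\alpha=1$, and an $s_1$-successor with address $\alpha$ whenever $a_\alpha=1$.

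For $J\subseteq\mathrm{Sol}$ and $a,b\in\{0,1\}^N$, let $\mathcal I_J(a,b)$ be the tree whose root has, for every $z\in J$,

- a copy of $\mathcal T(a,z)$ as an $s_0$-successor, and
- a copy of $\mathcal T(b\oplus x(z),z)$ as an $s_1$-successor.

Concept names hold only where an address was specified, and all trees are closed under $\mathcal O_\diamond$. A tree satisfies a concept if its root does. In $\mathcal I_J(a,b)$ the $s_0$-successors of the root have key $a$ and the $s_1$-successors have ciphertext $b$. Hence $\mathcal I_J(a,b)\models\Phi$.

**Lemma 6.** *If $E$ is an interpolant of DAG size $S$, there is an $\mathcal{ALC}(\Sigma_N)$ concept $E'$ of DAG size $O(\ell S)$ such that, for all $J\subseteq\mathrm{Sol}$, all $z\in J$ and all keys $a$,*
$$\mathcal I_J(a,a\oplus x(z))\models E'\quad\text{iff}\quad c(z)=1 .$$

*Proof.* Both successors contributed by $z$ are copies of $\mathcal T(a,z)$. Merge them into a single $r$-successor. The resulting tree $\mathcal I^*$ is bisimilar to the original one and satisfies $\Phi\sqcap H_{c(z)}$.

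Let $\mathcal P$ be an $r$-path of length $\ell$ ending in $\mathcal I^*$. Let $\mathcal B$ be the full binary tree of depth $\ell$ with edges $s_0,s_1$ and a copy of $\mathcal I^*$ at each leaf. In the copy reached along $\iota$, give the $X_j$ the value $\iota$ everywhere. The new nodes satisfy no concept names.

The trees $\mathcal P$ and $\mathcal B$ are bisimilar. If $c(z)=1$ then $\mathcal P\models C_N$, and if $c(z)=0$ then $\mathcal B\models G_N$. Therefore
$$\mathcal P\models E\ \text{ if }c(z)=1,\qquad \mathcal B\not\models E\ \text{ if }c(z)=0.\tag{$*$}$$
This is the only property of $E$ that we use. It implies that $\mathcal P\models E$ iff $c(z)=1$.

For each subconcept $E_1$ of $E$, put $E_1^{[0]}=E_1$. Obtain $E_1^{[i+1]}$ from $E_1$ by replacing concept names outside quantifiers with $\bot$, and each outermost $\exists s_v.E_2$ with $E_2^{[i]}$. By induction on $i$, we have $\mathcal I^*\models E_1^{[i]}$ iff $E_1$ holds $i$ steps above $\mathcal I^*$ in $\mathcal P$. Take $E'=E^{[\ell]}$. ∎

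Lemma 6 does not yet give a circuit, because its model contains a witness $z$ for the input word. The next lemma removes the witness, using one small set of decoys for all inputs.

**Lemma 7.** *For every $\mathcal{ALC}(\Sigma_N)$ concept $E'$ of DAG size $S'$ there is $J\subseteq\mathrm{Sol}$ with $|J|\le4S'$ and the following property. For every $z\in\mathrm{Sol}$ and at least three quarters of all keys $a$, the trees*
$$\mathcal I_J(a,a\oplus x(z))\quad\text{and}\quad\mathcal I_{J\cup\{z\}}(a,a\oplus x(z))$$
*agree on $E'$.*

*Proof.* Let $\mu_0(J,a)$ count the subconcepts of $E'$ of the form $\exists s_0.E_1$ that hold in $\mathcal I_J(a,b)$. This number does not depend on $b$. Likewise, the number $\mu_1(J,b)$ of true subconcepts $\exists s_1.E_1$ does not depend on $a$. With $a$ and $b$ uniformly distributed, put
$$\mu(J)=\mathbb E_a\,\mu_0(J,a)+\mathbb E_b\,\mu_1(J,b).$$
Then $0\le\mu(J)\le S'$. Choose $J$ maximizing $\mu(J)-|J|/4$. Comparison with $\emptyset$ gives $|J|\le4S'$. Comparison with $J\cup\{z\}$ gives $\mu(J\cup\{z\})-\mu(J)\le1/4$.

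Fix $z$, let $a$ be uniform, and let $b=a\oplus x(z)$. Then $b$ is uniform too. Adding successors to the root can only change an existential concept there from false to true. So the expected number of existential subconcepts of $E'$ on which the two trees differ is $\mu(J\cup\{z\})-\mu(J)\le 1/4$. With probability at least $3/4$ there is none. The roots satisfy no concept names, so in that case they agree on $E'$. ∎

*Proof of Theorem 3.* For $\mathcal O_\diamond$, Part 1 is Lemma 5. For Part 2, take $E'$ of DAG size $S'=O(\ell S)$ from Lemma 6 and $J$ from Lemma 7. For each $x\in L_c\cap\{0,1\}^N$, the truth value of $E'$ in $\mathcal I_J(a,a\oplus x)$ is $c$ for at least three quarters of all $a$.

With $J$ fixed, all the trees $\mathcal I_J(a,b)$ are subtrees of one tree with $O(S'M)$ nodes. The presence of each edge is a constant or a literal in $a,b$. Evaluating each subconcept at each node therefore gives a circuit of size $O(S'^2M)$ for the truth value of $E'$.

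We derandomize as in [11]. By the Chernoff bound and a union bound over $x$, there is a list of $O(N)$ keys whose majority vote is correct for all words of length $N$ in $L_0\cup L_1$. Hard-wiring these keys gives a circuit of size $S^2N^{O(1)}$.

Now let $r,s_0,s_1,u$ be a diamond for an arbitrary $(\mathcal O,R)$. Keep $C_N$ and $D_N$, and add $R$ to $\Sigma_N$. Since $\mathcal O$ entails $\mathcal O_\diamond$, Part 1 still holds.

For Part 2, turn $\mathcal P$ and $\mathcal B$ into models of $\mathcal O$ as follows. Erase $u$, give every role in $\min(r)\setminus\{s_0\}$ the edges of $s_1$, and close under $\mathcal O$. Distinct members of $\min(r)$ are incomparable, so none of them is $\le r$. Hence $r,s_0,s_1,u$ end up with their original extensions.

If $q\in R$ and $r\le q$, then some member of $\min(r)$ is $\le q$. So each $q\in R$ is interpreted as $\bigcup_{v\in V_q}s_v$, where $V_q\subseteq\{0,1\}$ depends only on $q$. Given an interpolant, replace every $\exists q.E_1$ in it with $\bigsqcup_{v\in V_q}\exists s_v.E_1$. The result has DAG size $O(S)$ and satisfies $(*)$, so the argument above applies. ∎

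We next show that Corollary 4 needs both a diamond and some hypothesis on circuits. Let $\mathrm{sat}(k)$ be the least number such that SAT has a circuit of at most that size for each input length up to $k$.

**Theorem 8.** *There is a polynomial $p$ such that the following holds for all instances with $\mathcal{ALC}$ concepts.*

1. *There is a general separator of DAG size at most $2^{p(n)}\cdot\mathrm{sat}(2^{p(n)})$. If an interpolant exists, there is one within the same bound.*
2. *If $(\mathcal O,R)$ has no diamond and an interpolant exists, then one of size at most $2^{p(n)}$ can be computed in time $2^{p(n)}$.*

The proof stratifies the elimination conditions of [1] by depth, and works with occurrences of concepts in place of types.

The *positions of level $0$* are the negation normal forms of the members of $\mathsf{sub}$. Let $\nu=O(n^2)$ bound both $n$ and their total size. The *positions of level $k+1$* are the occurrences of arguments of outermost quantifiers in positions of level $k$. A *$k$-set* is a set of positions of level $k$.

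A *choice* for a $k$-set $w$ is a set of occurrences obtained by keeping, outside quantifiers, both sides of each conjunction and one side of each disjunction. It must contain neither $\bot$ nor complementary literals. An element satisfies $w$ iff it satisfies some choice for $w$. For a choice $t$ and a role name $s$, define the $(k+1)$-set
$$t/s=\{E\mid\forall q.E\in t\text{ for some }q\ge s\}.$$
Let $\mathcal W$ be a family of $k$-sets with choices $(t_w)_{w\in\mathcal W}$. Each $w\in\mathcal W$ and $\exists r.E\in t_w$ give rise to the *demand*
$$\big\{\{E\}\cup t_w/r\big\}\ \cup\ \big\{t_{w'}/s\ \big|\ w'\in\mathcal W\setminus\{w\},\ s\in\min(r)\big\}.$$

**Lemma 9.** *$\mathcal W$ is consistent iff there are choices $(t_w)_{w\in\mathcal W}$ whose union has no complementary $\Sigma$-literals and all of whose demands are consistent. If there is no diamond and the members of $\mathcal W$ are pairwise disjoint, then so are the members of every demand.*

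*Proof.* Given mutually bisimilar $d_w\models w$, pick a choice $t_w$ true at $d_w$. For $\exists r.E\in t_w$, some $r$-successor $e$ of $d_w$ satisfies $\{E\}\cup t_w/r$. For $s\in\min(r)$, every $d_{w'}$ has an $s$-successor bisimilar to $e$, and this successor satisfies $t_{w'}/s$. So the demand is consistent.

Conversely, take fresh roots $d_w$. A concept name in $\Sigma$ holds at $d_w$ iff it belongs to some $t_{w'}$. Any other name holds at $d_w$ iff it belongs to $t_w$. For the demand of $w$ and $\exists r.E$, take disjoint copies of mutually bisimilar elements $e\models\{E\}\cup t_w/r$ and $e_{w',s}\models t_{w'}/s$. Add an $r$-edge from $d_w$ to $e$ and an $s$-edge from $d_{w'}$ to $e_{w',s}$. Then close under $\mathcal O$.

A successor attached to $d_w$ by a role $s$ satisfies $t_w/s$. Hence the universal concepts in $t_w$ hold at $d_w$, and so $d_w\models t_w$. For $q\in R$, each root has a $q$-successor among the elements for this demand iff $r\le q$. So the roots are mutually bisimilar.

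For the last claim, choices for disjoint sets consist of different occurrences. Moreover, a common member of $t_{w'}/s$ and $t_{w'}/s'$, for distinct $s,s'\in\min(r)$, yields a role $q\ge s,s'$ and thus a diamond. ∎

*Proof of Theorem 8.* For Part 1, call every family of $k$-sets *admissible*. For Part 2, call a family admissible if its members are pairwise disjoint. By downward induction on $k$, we define $\mathcal{ALC}(\Sigma)$ concepts $\mathsf{Sep}(w)$ for $k$-sets $w$ such that:

- **(a)** $\mathcal O\models w\sqsubseteq\mathsf{Sep}(w)$;
- **(b)** an admissible family $\mathcal W$ is consistent if some element satisfies $\mathsf{Sep}(w)$ for all $w\in\mathcal W$.

**Inductive Base.** At the first level without positions, put $\mathsf{Sep}(\emptyset)=\top$.

**Inductive Step.** Let $\mathsf{lit}(t)$ be the conjunction of the $\Sigma$-literals in $t$, and put
$$\mathsf{Sep}(w)=\bigsqcup_{t\text{ choice for }w}\Big(\mathsf{lit}(t)\sqcap\bigsqcap_{s\in R}\forall s.\mathsf{Sep}(t/s)\sqcap\bigsqcap_{\exists r.E\in t}\mathsf{Con}(t,\exists r.E)\Big).$$
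Here $\mathsf{Con}(t,\exists r.E)$ is a Boolean combination of the concepts $\forall s.\mathsf{Sep}(w')$, for $(k+1)$-sets $w'$. It holds at $d$ iff all admissible subfamilies of
$$\mathcal U_d=\big\{\{E\}\cup t/r\big\}\cup\big\{w'\ \big|\ d\models\forall s.\mathsf{Sep}(w')\text{ for some }s\in\min(r)\big\}$$
are consistent.

For (a), let $d$ satisfy a choice $t$. The first two conjuncts hold at $d$, the second by (a) at level $k+1$. If $e$ is an $r$-successor of $d$ satisfying $E$, then $e\models\mathsf{Sep}(w')$ for all $w'\in\mathcal U_d$. So (b) at level $k+1$ gives $d\models\mathsf{Con}(t,\exists r.E)$.

For (b), let $d$ satisfy all the $\mathsf{Sep}(w)$, and pick choices $t_w$ whose disjuncts hold at $d$. Their $\Sigma$-literals do not clash. Each demand is an admissible subfamily of the corresponding $\mathcal U_d$, and is therefore consistent. By Lemma 9, $\mathcal W$ is consistent.

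Types are $0$-sets, so in Part 1 we obtain a general separator. In both parts, an element satisfying $\mathsf{Sep}(\{C\})\sqcap\neg D$ would make $\{C,\neg D\}$ consistent. By Lemma 1, $\mathsf{Sep}(\{C\})$ is an interpolant if there is one.

It remains to bound the size. In Part 1, $\mathsf{Con}$ tests whether $\mathcal U_d$ itself is consistent, and $\mathcal U_d$ is given by at most $2^\nu$ bits. By Lemma 9, consistency is certified by a tree of choices of depth at most $\nu$ and branching at most $\nu2^\nu$. This tree can be checked in time $2^{O(\nu^2)}$. So the test reduces, by a circuit of single exponential size, to one SAT instance of single exponential length. There are $2^{O(\nu)}$ such tests, which gives the bound.

In Part 2, each level has at most $2(\nu+1)^\nu$ admissible families. Lemma 9 determines the consistent ones, level by level, in single exponential time. Write $\mathsf{Con}$ as the conjunction, over all inconsistent admissible families, of the statement that some member lies outside $\mathcal U_d$. Each of the at most $\nu$ levels then multiplies the size by $2^{O(\nu\log\nu)}$. ∎

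The hierarchy $\{r\sqsubseteq s,r\sqsubseteq s'\}$ has no diamond. Its interpolants are thus single exponential, although its depth-restricted uniform interpolants are non-elementary [1, Theorem 3].

For general separators, our two bounds meet. The result parallels the known characterization of small uniform interpolants in propositional logic (see [6, Theorem 3.4]), one exponential higher.

**Theorem 10.** *All instances with $\mathcal{ALC}$ concepts have general separators of DAG size $2^{n^{O(1)}}$ iff SAT has circuits of size $2^{(\log N)^{O(1)}}$.*

*Proof.* The direction from right to left is Theorem 8. For the converse, take the instance over $\mathcal O_\diamond$ constructed for $L_0=\emptyset$ and $L_1=\mathrm{SAT}$. Let $\mathsf{Sep}$ be a general separator of DAG size $S$. Let $E'$ be the disjunction of the distinct $\mathsf{Sep}(t)$ with $H_1\in t$. It has DAG size $O(S)$. Take $J$ from Lemma 7.

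If $x\in\mathrm{SAT}$, choose $z\in\mathrm{Sol}$ with $x(z)=x$ and $c(z)=1$. The tree $\mathcal I_{J\cup\{z\}}(a,a\oplus x)$ is bisimilar to one satisfying $H_1$, so it satisfies $E'$. Hence $\mathcal I_J(a,a\oplus x)\models E'$ for at least three quarters of all $a$.

Conversely, suppose the root $d$ of $\mathcal I_J(a,b)$ satisfies $\mathsf{Sep}(t)$, where $H_1\in t$. Let $t_\iota$ be the type of $d$ when the $X_j$ are given the value $\iota$ everywhere. Then $d\models\mathsf{Sep}(t_\iota)$ for all $\iota$. So there are mutually bisimilar elements $e\models t$ and $e_\iota\models t_\iota$.

The type $t_\iota$ contains $\forall u^i.X_j^{\iota_j}$ for all $j$ and all $i\le2$. Thus, for every subconcept $F'$ of $F$,
$$e\models F'[\iota]\iff e_\iota\models F'\iff F'\in t_\iota\iff d\models F'[\iota].$$
It follows that $e$ satisfies $\Phi$, and also $\forall s_0.K_\alpha^{a_\alpha}$ and $\forall s_1.Q_\alpha^{b_\alpha}$ for all $\alpha<N$. The $r$-successor of $e$ provided by $H_1$ therefore witnesses $a\oplus b\in\mathrm{SAT}$.

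The circuit in the proof of Theorem 3 now decides SAT at length $N$. Its size is $S^2N^{O(1)}$, and $n=(\log N)^{O(1)}$. ∎

## 4. Qualified Number Restrictions

We now allow $\mathcal{ALCQ}$ concepts in the input. Interpolants are still in $\mathcal{ALC}$. First we observe that counting can replace the lower half of a diamond.

**Theorem 11.** *With $\mathcal{ALCQ}$ input concepts, the conclusion of Theorem 3 holds for $\mathcal O=\{s_0\sqsubseteq u,\ s_1\sqsubseteq u\}$ and $R=\{s_0,s_1\}$. Under (H), so does that of Corollary 4.*

*Proof.* Take a fresh concept name $W\notin\Sigma_N$. In $C_N$ and $G_N$, replace every $\exists r.E$ with
$$\exists s_0.(W\sqcap E)\sqcap\exists s_1.W\sqcap(\le1\ u.W).$$
Any model of $\mathcal O$ becomes a model of $\mathcal O_\diamond$ when $r$ is interpreted as $s_0\cap s_1$. In that model the new concepts imply $C_N$ and $G_N$ respectively, since $\exists r$ occurs only positively. So the interpolant of Lemma 5 is still an interpolant.

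In the trees $\mathcal P$ and $\mathcal B$, each node has at most one $r$-successor. Let $W$ hold exactly at the $r$-successors. The new concepts then hold wherever the old ones do. Hence every interpolant for the new instance satisfies $(*)$. ∎

This hierarchy has no diamond, so it is harmless without counting. The main result of this section is that counting is also harmless without the hierarchy.

**Theorem 12.** *Let $\mathcal O=\emptyset$ and let $C,D$ be $\mathcal{ALCQ}$ concepts. If an $\mathcal{ALC}(\Sigma)$ interpolant exists, there is one of size $2^{O(n^4)}$, and it can be computed in single exponential time.*

By [6, Theorem 1.5], this is optimal up to the polynomial in the exponent.

As in [1, Section 4], we classify successors by the separators they satisfy. There are double exponentially many classes, and [1] enumerates sets of them. We avoid this enumeration by hashing modulo small primes, as in [13], and by Savitch's divide and conquer [12] in the following form.

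**Lemma 13.** *Let $(\mathbb M,+)$ be a finite monoid. Let $P_{i,g}$, for $1\le i\le L$ and $g\in\mathbb M$, be $\mathcal{ALC}(\Sigma)$ concepts of size at most $\sigma$. For every $g$ there is an $\mathcal{ALC}(\Sigma)$ concept of size $(2|\mathbb M|)^{O(\log L)}\sigma$ that holds at $d$ iff $g=g_1+\dots+g_L$ for some $g_i$ with $d\models P_{i,g_i}$.*

*Proof.* Split the indices into two halves. Take the disjunction, over all $g',g''$ with $g'+g''=g$, of the conjunction of the concepts for the two halves. Each level of recursion multiplies the size by $O(|\mathbb M|^2)$. ∎

A *$k$-type* is the restriction of a type to concepts of role depth at most $k$. We construct $\mathcal{ALC}(\Sigma)$ concepts $\mathsf{Sep}_k(t)$ for all $k$-types $t$. The *$k$-colour* of an element $d$ is $\{t\mid d\models\mathsf{Sep}_k(t)\}$. We maintain two properties:

- **(a)** the $k$-colour of every element contains its $k$-type;
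- **(b)** the $k$-colour of every element is consistent.

**Inductive Base.** Put $\mathsf{Sep}_0(t)=\mathsf{lit}(t)$. The types in a $0$-colour agree on $\Sigma$, so bisimilar isolated points realize them.

**Inductive Step.** Fix a $(k+1)$-type $t$ and $r\in R$. Let $(\ge m_i\ r.F_i)$, for $i\le q$, be the number restrictions on $r$ in $\mathsf{sub}$ of role depth at most $k+1$. A finite multiset of $k$-types *fits* if, for every $i$, at least $m_i$ of its members contain $F_i$ exactly when $(\ge m_i\ r.F_i)\in t$.

A set $\mathcal C$ of $k$-colours is *good* if each $c\in\mathcal C$ has a finite non-empty multiset $w_c$ of members of $c$ such that $\sum_c w_c$ fits. Let $\sigma_k$ bound the size of the concepts $\mathsf{Sep}_k(t')$.

**Lemma 14.** *There is an $\mathcal{ALC}(\Sigma)$ concept $\mathsf{Good}(t,r)$ of size $2^{O(n^3)}\sigma_k$ that holds at all elements of $(k+1)$-type $t$. Whenever it holds at $d$, the set of $k$-colours of the $r$-successors of $d$ is good.*

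*Proof.* Call a $k$-type *free* if it contains no $F_i$ with $(\ge m_i\ r.F_i)\notin t$. Adding a free type to a multiset that fits gives a multiset that fits. Let $\mathsf{Free}$ be the disjunction of the $\mathsf{Sep}_k(t')$ with $t'$ free, and let $m^*=1+\sum_i m_i$. By (a), an element of type $t$ has fewer than $m^*$ $r$-successors outside $\mathsf{Free}$.

List the $k$-types as $t_0,\dots,t_{\tau-1}$, where $\tau\le2^n$. Give a colour $c$ the *code* $\sum_{t_i\in c}2^i$. Let $p$ range over the first $\tau(m^*)^2$ primes, all of which are at most $2^{O(n)}$.

For $j<p$, let $B_j$ say that $\mathsf{Free}$ fails and that the code of the colour is $j$ modulo $p$. Lemma 13, applied to $\mathbb Z_p$, gives such a concept of size $2^{O(n^2)}\sigma_k$. Put $B_p=\mathsf{Free}$. The *buckets* $B_0,\dots,B_p$ partition the domain. The concept
$$\mathsf{Inj}_p=\bigsqcap_{j<p}\ \bigsqcap_{t'}\Big(\forall r.(B_j\to\mathsf{Sep}_k(t'))\sqcup\forall r.(B_j\to\neg\mathsf{Sep}_k(t'))\Big)$$
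says that, for each $j<p$, all $r$-successors in $B_j$ have the same colour.

Let $\mathsf{Fit}_p$ hold at $d$ iff there are finite multisets $w_0,\dots,w_p$ of $k$-types such that

1. $d\models\exists r.(B_j\sqcap\mathsf{Sep}_k(t'))$ for every $t'$ in $w_j$;
2. $w_j$ is non-empty if $d\models\exists r.B_j$;
3. $w_0+\dots+w_p$ fits.

To express this, let $\mathbb M=\{0,\dots,m^*\}^q$, with addition truncated at $m^*$. Map a type $t'$ to the vector $\chi(t')$ that records which $F_i$ it contains. Whether a multiset fits depends only on the sum of its vectors in $\mathbb M$. Apply Lemma 13 with two kinds of indices:

- An index $j$ permits $\chi(t')$ if $\exists r.(B_j\sqcap\mathsf{Sep}_k(t'))$ holds. It permits $0$ if $\neg\exists r.B_j$ holds.
- An index $(j,t')$ always permits $0$. It permits all multiples of $\chi(t')$ if $\exists r.(B_j\sqcap\mathsf{Sep}_k(t'))$ holds.

Take the disjunction over all sums that fit. Since $|\mathbb M|\le2^{O(n^2)}$ and there are $2^{O(n)}$ indices, $\mathsf{Fit}_p$ has size $2^{O(n^3)}\sigma_k$. Now put
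$$\mathsf{Good}(t,r)=\bigsqcup_p(\mathsf{Inj}_p\sqcap\mathsf{Fit}_p).$$

Suppose $d$ has type $t$. Its $r$-successors outside $\mathsf{Free}$ have fewer than $m^*$ distinct codes. The product of their pairwise distances is a positive integer below $2^{\tau(m^*)^2}$, so one of our primes $p$ does not divide it. For this prime, $d\models\mathsf{Inj}_p$. Let $w_j$ consist of the $k$-types of the $r$-successors in $B_j$, with multiplicities truncated at $m^*$. By (a), these multisets witness $\mathsf{Fit}_p$.

Conversely, suppose $d\models\mathsf{Inj}_p\sqcap\mathsf{Fit}_p$. If bucket $j$ contains no $r$-successor of $d$, then $w_j$ is empty. Any other bucket $j<p$ contains successors of a single colour $c$, and we put $w_c=w_j$. Assign each member of $w_p$ to the colour of some $r$-successor in $\mathsf{Free}$ whose colour contains it. Then give every colour of an $r$-successor in $\mathsf{Free}$ one additional free type that it contains. All the $w_c$ are now non-empty, and their sum fits. ∎

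*Proof of Theorem 12.* Put
$$\mathsf{Sep}_{k+1}(t)=\mathsf{lit}(t)\sqcap\bigsqcap_{r\in R}\mathsf{Good}(t,r).$$
Property (a) follows from Lemma 14.

For (b), fix an element $d$. For each $k$-colour $c$ of a successor of $d$, use (b) at level $k$ to choose mutually bisimilar elements $e_{c,t'}$ of $k$-type $t'$, one for each $t'\in c$.

For each $t$ in the $(k+1)$-colour of $d$, create a fresh root $d_t$ satisfying exactly the concept names in $t$. Along roles outside $R$, give it the successors of some element of type $t$. For $r\in R$, take the multisets $w_c$ provided by $d\models\mathsf{Good}(t,r)$. Attach to $d_t$, as $r$-successors, $w_c(t')$ disjoint copies of $e_{c,t'}$ for all $c$ and $t'$.

Since the multisets fit, $d_t$ has $(k+1)$-type $t$. The roots agree on the concept names in $\Sigma$, because $d\models\mathsf{lit}(t)$ for each $t$. For each $r\in R$, every root has at least one $r$-successor $e_{c,t'}$ for each colour $c$ of an $r$-successor of $d$, and has no other $r$-successors. So the roots are mutually bisimilar, which proves (b).

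Let $h\le n$ be the maximal role depth in $\mathsf{sub}$, and put $E=\bigsqcup_{t\ni C}\mathsf{Sep}_h(t)$. By (a), $\models C\sqsubseteq E$. If some element satisfied $E\sqcap\neg D$, then (a) and (b) would make $\{C,\neg D\}$ consistent. So $E$ is an interpolant whenever one exists.

From $\sigma_{k+1}\le2^{O(n^3)}\sigma_k$ we get the size bound $2^{O(n^4)}$. The types can be listed in single exponential time, because $\mathcal{ALCQ}$ concept satisfiability is in PSpace [14]. All remaining steps are explicit and take single exponential time. ∎

## 5. Conclusion

Dropping concept inclusions affects the two cases of [1] very differently. For counting, the size bound falls by two exponentials. For role inclusions, under (H), the double exponential DAG bound remains optimal for exactly the hierarchies with a diamond. Large role depth is not the cause, since the interpolants of Theorem 8 have linear role depth. In particular, our results do not address the conjecture in [1] on role depth under general ontologies.

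For general separators we have an exact characterization. For interpolants, a gap remains between the hardness of disjoint NP pairs, which gives our lower bound, and the hardness of SAT, which any superexponential lower bound implies. The same gap is familiar from propositional interpolation. It would also be interesting to classify fixed role hierarchies in the presence of counting, where Theorem 11 shows that diamonds are no longer the only obstacle.
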